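# The minimax cost of variable selection in model-based discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to select variables for Gaussian discriminant analysis, a subset being judged by its Bayes error. There is a fixed number of equally likely classes, each observed $n$ times. At most $s$ of the $Q$ variables are relevant, with $Q/s$ larger than a universal constant, and the others are redundant or independent. No condition is placed on eigenvalues or on signal strength. Let $\ell=\ln(eQ/s)$. The minimax regret is of order $1\wedge\sqrt{d/n}$, where $d=s\ell$ for eight of the fourteen usual variance forms and $d=s\ell+s^{3/2}\ell^{1/2}$ for the six others, which include quadratic discriminant analysis. For these six forms, learning a classifier corresponds to $d=s\ell+s^2$. Nearly optimal variables can thus be found from samples on which no classifier beats chance. For these forms the optimal rate is reached, without knowledge of $s$, by a recentred likelihood criterion. A second procedure reaches the same rate against the best subset of size $s$ for arbitrary nondegenerate Gaussian classes, with no sparsity assumption. Both procedures search exhaustively over subsets.

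*AMS subject classification:* 62H30, 62C20

*Keywords:* Variable selection; Gaussian classification models; Redundant variables; Bayes error; Minimax rate

## 1. Introduction

A Gaussian generative classifier describes each class by a mean vector and a variance matrix. A common matrix gives Linear Discriminant Analysis (LDA) and free matrices give Quadratic Discriminant Analysis (QDA). Bensmail and Celeux [2] embedded both in a family of fourteen forms. On $s$ variables, the richer forms have a decision boundary with about $s^2$ parameters, which is the usual objection to them in high dimension.

Maugis, Celeux and Martin-Magniette [19], building on Raftery and Dean [20], answered this objection by variable selection. Their model separates relevant, redundant and independent variables, and is chosen by a BIC-like criterion. Their experiments suggest that selection makes nonlinear Gaussian classifiers usable when the variables outnumber the observations, but their theory keeps the dimension fixed. It leaves open how many observations the selection requires, how this depends on the variance form, and which criterion is optimal.

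Later work has followed two directions. Support recovery has been established for LDA by Kolar and Liu [14], and for quadratic rules by Jiang et al. [12], Gaynanova and Wang [10] and Li and Liu [17]. These results need a minimal signal and conditions on the correlations, which strongly redundant variables violate. The other direction bounds the error of a fitted classifier. Penalized empirical risk minimization, as in Mary-Huard et al. [18], needs of order $s^2+s\ln(eQ/s)$ observations for quadratic rules on $s$ variables. The nearly minimax rule of Cai and Zhang [6] assumes bounded eigenvalues and pays for every nonzero interaction, hence again for $s^2$ parameters. Evaluating each subset through estimated densities, as in Bhattacharyya et al. [4], also has a quadratic cost.

The purpose of this paper is to find the minimax rate of the selection problem itself, for each of the fourteen forms. The main conclusion is that *selection does not have to pay for the $s^2$ parameters*. For QDA, the term $s^2$ is replaced by $s^{3/2}\sqrt{\ln(eQ/s)}$, and this order cannot be improved. The likelihood used in [19] attains it with a suitable penalty. The rate also remains attainable when no small set of variables carries all the information, although the likelihood is then no longer a valid guide.

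Several known ideas are used. Testing variance matrices is cheaper than estimating them [5,16], and the accuracy of a linear predictor can be assessed with too few data to learn it [15]. Chi-square thresholds combining degrees of freedom and multiplicity occur in feature selection with many classes [1]. The recentring of high-dimensional likelihood ratios under the null is studied in [13]. Section 6 borrows the splitting of quadratic forms into a few directions and a regular remainder from [8], and Gaussian interpolation with a smoothed extremum from [7].

Sections 2 and 3 describe the models and the risks. The criterion is introduced in Section 4 and the main theorems are stated in Section 5. Section 6 removes the sparsity assumption, and Section 7 is a short discussion. The proofs are in Appendices A–E.

## 2. Gaussian classification models

There are $K\ge2$ classes, each of prior probability $1/K$. In class $k$, the predictor $\mathbf x\in\mathbb R^Q$ has a nondegenerate Gaussian density $f_k$. The training sample consists of $n$ independent observations from each class, and $N=Kn$.

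The forms of [2] constrain the volume $L_k$, the orientation $D_k$ and the shape $A_k$ in the decomposition $\Sigma_k=L_kD_kA_kD_k'$. With the names used in [19, Table A.4], we divide them into two groups:

$$\mathcal M_1=\{[LI],[L_kI],[LB],[L_kB],[LB_k],[L_kB_k],[LC],[L_kC]\},$$

$$\mathcal M_2=\{[LDA_kD],[L_kDA_kD],[LD_kAD_k],[L_kD_kAD_k],[LC_k],[L_kC_k]\}.$$

In $\mathcal M_1$ the variance matrices are diagonal or mutually proportional. LDA is $[LC]$ and QDA is $[L_kC_k]$. A quantity which is allowed to depend on $k$ is not required to do so.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and TV and KL for the total variation distance and the Kullback–Leibler divergence. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$.

## 3. The variable selection problem

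For $T\subseteq\{1,\dots,Q\}$, let $f_k^T$ be the density of $\mathbf x^T$ in class $k$. The smallest error attainable with these variables is

$$\mathcal R(T)=1-\frac1K\int\max_kf_k^T .$$

A set $S$ is called *sufficient* if the law of the other variables given $\mathbf x^S$ is the same in all classes. In that case $\mathcal R(S)=\mathcal R^\star$, the Bayes error with all variables.

In the model of [19], the variables are partitioned into $S$, $U$ and $W$. The relevant variables $S$ have class variance matrices of a form $m$. The redundant variables $U$ follow a Gaussian linear regression on part of $S$, common to all classes. The variables $W$ are independent Gaussian noise. Let $\Theta_m(s)$ be the set of all these laws with $|S|\le s$. The regression coefficients and the residual variance matrix are arbitrary, and $S$ is sufficient.

We compare the minimax regret of selection and the minimax excess error of classification:

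$$\mathrm{Sel}_m=\inf_{\hat S:\,|\hat S|\le s}\ \sup_{\Theta_m(s)}\{\mathbb E\,\mathcal R(\hat S)-\mathcal R^\star\},\qquad
\mathrm{Cla}_m=\inf_{\hat\delta}\ \sup_{\Theta_m(s)}\{\mathbb E\,\mathrm{err}(\hat\delta)-\mathcal R^\star\}.$$

Here $\mathrm{err}(\hat\delta)$ is the misclassification probability of a rule $\hat\delta$, which may use all variables. For $1\le t\le Q$, put

$$\ell_t=\ln(eQ/t),\qquad \rho_t^2=\frac{t\ell_t+t^{3/2}\ell_t^{1/2}}{n},$$

and $\rho_0=0$. Both $t\ell_t$ and $\rho_t$ increase with $t$. There are at most $e^{t\ell_t}$ subsets of size at most $t$.

## 4. Model selection criterion

Let $\hat\Sigma_k^T$ be the empirical variance matrix of $\mathbf x^T$ in class $k$, and $\hat\Sigma^T$ that of the whole sample, with divisors $n$ and $N$. Define

$$J(T)=\ln\det\hat\Sigma^T-\frac1K\sum_{k=1}^K\ln\det\hat\Sigma_k^T,\qquad J(\emptyset)=0 .$$

For QDA with an unconstrained regression of the other variables on $T$, the criterion of [19] equals

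$$NJ(T)-\tfrac12(K-1)|T|(|T|+3)\ln N$$

up to a term free of $T$, whenever it is defined.

We keep $J$ and change the penalty. When all classes have the same law, the expectation of $J(T)$ for $|T|=t$ is

$$J_0(t)=\sum_{i=1}^t\Big\{\psi\Big(\frac{N-i}2\Big)-\psi\Big(\frac{n-i}2\Big)-\ln K\Big\},$$

where $\psi$ is the digamma function. Given constants $\kappa,c_0>0$ and a budget $s\le Q$, let $\hat S$ maximize

$$\mathrm{crit}(T)=J(T)-J_0(|T|)-\kappa\rho_{|T|}^2 \tag{1}$$

over the subsets such that $|T|\le s$ and $\rho_{|T|}\le c_0$. The quadratic number of parameters enters only through the bias $J_0$, which is subtracted exactly. The last term pays for the fluctuations around this bias.

## 5. Theoretical properties

### 5.1. Minimax rates

**Theorem 1.** *There is a universal constant $C_0$ such that, for all $n,s\ge1$ and $Q\ge C_0s$, the minimax risks have the following orders, up to factors depending only on $K$.*

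| Form | $\mathrm{Sel}_m$ | $\mathrm{Cla}_m$ |
|---|---|---|
| $m\in\mathcal M_1$ | $1\wedge\sqrt{s\ell_s/n}$ | $1\wedge\sqrt{s\ell_s/n}$ |
| $m\in\mathcal M_2$ | $1\wedge\sqrt{(s\ell_s+s^{3/2}\ell_s^{1/2})/n}$ | $1\wedge\sqrt{(s\ell_s+s^2)/n}$ |

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. The lower bounds use no redundant variable, so redundancy, however strong, does not change the order of the minimax risk.

The form $[L_kC]$, which gave the most parsimonious solution for the leukemia data in [19], has the same rates as LDA although its boundary is quadratic.

### 5.2. Optimality of the criterion

**Theorem 2.** *There are $\kappa,c_0>0$, depending only on $K$, with the following property. If the classes are Gaussian and have a sufficient set of size $s_0$, with $1\le s_0\le s\le Q$, then the maximizer of (1) satisfies*

$$\mathbb E\big[\{\mathcal R(\hat S)-\mathcal R^\star\}^2+\rho_{|\hat S|}^2\big]\le C\rho_{s_0}^2 .$$

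*Moreover, if $\rho_s\le c_0$, the maximizer of $J$ among the subsets of size exactly $s$ has expected regret at most $C\rho_s$.*

The proof is given in Appendix B. One may take $s=Q$, so the criterion adapts to the number of relevant variables. The second term on the left controls the size of the selected set.

### 5.3. Selecting without being able to classify

The gap between the two columns of Theorem 1 persists for well separated classes.

**Corollary 3.** *Let $K=2$, $m\in\mathcal M_2$ and $0<\gamma<1/2$. Suppose that $s\to\infty$, $Q/s\to\infty$ and $\ell_s=o(s)$. There are subfamilies of $\Theta_m(s)$ on which $\mathcal R^\star=\gamma+o(1)$ and on which the worst-case performances are as follows.*

1. *If $n=o(s^{3/2}\ell_s^{1/2})$, every selection of at most $s$ variables has expected Bayes error $1/2-o(1)$.*
2. *If $n/(s^{3/2}\ell_s^{1/2})\to\infty$, the maximizer of (1) has expected Bayes error $\gamma+o(1)$.*
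3. *If $n=o(s^2)$, every classifier has expected error at least $1/2-o(1)$, even if it is given $S$.*

## 6. A variable selection procedure without sparsity

When no subset of size $s$ is sufficient, the likelihood can select the wrong variables even from an infinite sample. Take $K=2$, $s=1$ and two variables, independent within each class.

- The first has laws $\mathcal N(\pm2,1)$. Then $J\to\ln5$, and its Bayes error is about $0.023$.
- The second has laws $\mathcal N(0,1)$ and $\mathcal N(0,121)$. Then $J\to\ln(61/11)>\ln 5$, although its Bayes error is about $0.093$.

We therefore estimate $\mathcal R(T)$ itself, for every $T$ of size $s$. A Gaussian model on $T$ is written $\theta=(\mu_k,\Lambda_k)_{k\le K}$, where $\Lambda_k$ is the inverse variance matrix. Each class sample is split into three parts of size $\lfloor n/3\rfloor$.

**Step 1 (pilot).** Let $\theta^0=(\mu_k^0,\Lambda_k^0)_k$ be the maximum likelihood estimate from the first part.

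**Step 2 (leading directions).** For each set $\mathcal K$ of at least two classes, choose affine coordinates in which

$$|\mathcal K|^{-1}\sum_{k\in\mathcal K}\Lambda_k^0=I,\qquad \sum_{k\in\mathcal K}\Lambda^0_k\mu_k^0=0 .$$

Let $\Pi$ be the orthogonal projector whose kernel is spanned by the following vectors, for $k\neq l$ in $\mathcal K$:

- the vectors $\Lambda_k^0\mu_k^0$;
- the eigenvectors of $\Lambda_k^0$ with eigenvalue outside $[3/4,5/4]$;
- the four eigenvectors of $\Lambda_k^0-\Lambda_l^0$ with largest absolute eigenvalues (all of them if $s\le4$).

Let $P_k$ be the compression of $\Lambda_k^0$ to the range of $\Pi$. Its eigenvalues lie in $[3/4,5/4]$.

**Step 3 (size of the remainder).** Under a model $\theta$, let $C_k$ be the variance of $\Pi\mathbf x$ given $\mathbf x-\Pi\mathbf x$ in class $k$. It is the inverse of the compression of $\Lambda_k$. Put

$$U_{kl}=P_k(C_l-C_k)P_l,\qquad u^{\mathcal K}_{kl}(\theta)=\|U_{kl}\|_F .$$

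The second and third parts each give unbiased estimates of the $C_k$, namely the residual variances of the within-class regressions. They yield two estimates $\hat U_{kl}^{(1)},\hat U_{kl}^{(2)}$ of $U_{kl}$. Set

$$\hat u_{kl}^{\mathcal K}=\max\{\langle\hat U_{kl}^{(1)},\hat U_{kl}^{(2)}\rangle,0\}^{1/2}.$$

**Step 4 (fit).** Let $\mathrm{disc}(\theta)$ be the smallest $\eta$ such that, for all indices,

$$e^{-\eta}\Lambda_k^0\preceq\Lambda_k\preceq e^{\eta}\Lambda_k^0,\qquad
|(\Lambda_k^0)^{1/2}(\mu_k-\mu_k^0)|\le\eta,\qquad
|u_{kl}^{\mathcal K}(\theta)-\hat u_{kl}^{\mathcal K}|\le\eta. \tag{2}$$

Choose $\hat\theta$, from a fixed countable dense set of models, minimizing $\mathrm{disc}$ to within $1/n$. Let $\hat{\mathcal R}(T)$ be the Bayes error of $\hat\theta$.

Finally, let $\tilde S$ minimize $\hat{\mathcal R}(T)$ over $|T|=s$. If $n$ is too small for these steps to be defined, $\tilde S$ is arbitrary.

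**Theorem 4.** *For arbitrary nondegenerate Gaussian classes and all $1\le s\le Q$,*

$$\mathbb E\,\mathcal R(\tilde S)-\min_{|T|\le s}\mathcal R(T)\le C\rho_s .$$

By Theorem 1, the rate $1\wedge\rho_s$ is minimax for this problem when $Q\ge C_0s$. The fitted densities need not be close to the true ones. The proof, in Appendix E, shows that they nevertheless have nearly the same Bayes error.

## 7. Discussion

For the six general forms, counting parameters overstates the difficulty of variable selection. When $\ell_s=o(s)$, selection needs fewer observations than classification by a factor of order $\sqrt{s/\ell_s}$. This matters when all $Q$ variables are measured on a small sample in order to choose the few that will be measured on a large one.

The results concern Gaussian classes with equal priors and a fixed $K$, and the constants have not been optimized. They are statistical rather than algorithmic: nothing is proved here about the stepwise search of [19]. The hardness results for sparse principal components [3] suggest that the exponent $3/2$ may be out of reach in polynomial time.

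## Appendix A. Gaussian estimates

Changing the law of each class $k$ by $\varepsilon_k$ in total variation changes the error of every rule, and hence the Bayes error, by at most $K^{-1}\sum_k\varepsilon_k$. By [9, Theorem 1.1], with $\delta=\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F$,

$$\tfrac1{100}(1\wedge\delta)\le\mathrm{TV}\{\mathcal N(\mu,\Sigma_1),\mathcal N(\mu,\Sigma_2)\}\le\tfrac32\delta. \tag{A.1}$$

We write $\varphi(\lambda)=\lambda-1-\ln\lambda$, and note that $\varphi(\lambda)\ge(\sqrt\lambda-1)^2$.

**Lemma 5.** *Let $1\le u\le x\le n$, and let $G$ be an $n\times q$ standard Gaussian matrix with $q\le3u$. Let $H$ be either $G'G/n-I$ or $PG/\sqrt n$, where $P$ is fixed, $\|P\|\le1$ and $\operatorname{rank}P\le3u$. For each fixed $B$, with probability at least $1-Ce^{-x}$,*

$$\|H\|\lesssim\sqrt{x/n},\qquad\|H\|_F\lesssim\frac{u+\sqrt x}{\sqrt n},\qquad|\langle H,B\rangle|\lesssim\|B\|_F\sqrt{x/n}.$$

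**Proof.** For $PG/\sqrt n$, use Gaussian concentration. For $G'G/n-I$, the first bound is the usual singular value estimate and the third is the Hanson–Wright inequality [21, Theorems 4.6.1 and 6.2.1].

For the second bound, let $g(G)=\|(G'G)^{1/2}-\sqrt nI\|_F$. This is the distance from $G$ to $\{M:M'M=nI\}$, so it is 1-Lipschitz. Also

$$\sqrt n\,g(G)\le\|G'G-nI\|_F\le(\|G\|+\sqrt n)\,g(G).$$

The left inequality gives $\mathbb Eg^2\le q(q+1)$. Gaussian concentration and the right inequality conclude. □

## Appendix B. Proof of the optimality of the criterion

**Lemma 6.** *Let $T\subseteq V$, $|V|\le2u$, $x\ge u\ge1$ and $\eta^2=(u\sqrt x+x)/n\le c$. Put*

$$Z=J(V)-J(T)-J_0(|V|)+J_0(|T|).$$

*With probability at least $1-Ce^{-x}$,*

$$Z\ge\{\mathcal R(T)-\mathcal R(V)\}^2-C\eta^2,$$

*and, if $T$ is sufficient, $Z\le C\eta^2$.*

**Proof.** We may assume $q=|V\setminus T|\ge1$. Condition on the training values of $\mathbf x^T$.

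*Normalization.* Let $Y$ be the $N\times q$ data matrix of the variables in $V\setminus T$. Its block for class $k$ is $Y_k=M_k+G_k\Gamma_k^{1/2}$, where $G_k$ is standard Gaussian and the rows of $M_k$ are the values of an affine function $m_k(\mathbf x^T)$. Let $M$ and $G$ be the stacked matrices.

Let $\Pi$ be the residual projector of the regression on $(1,\mathbf x^T)$ in the whole sample, and $\Pi_k$ that in class $k$. By Schur complements,

$$J(V)-J(T)=\ln\det(Y'\Pi Y/N)-\frac1K\sum_k\ln\det(Y_k'\Pi_kY_k/n). \tag{B.1}$$

This is invariant under invertible linear transformations of the $q$ variables. We may therefore assume that $K^{-1}\sum_k\Gamma_k+M'\Pi M/N=I$. Taking traces in this identity gives

$$\xi:=-\frac1K\sum_k\ln\det\Gamma_k=\frac1K\sum_k\operatorname{tr}\varphi(\Gamma_k)+\frac{\|\Pi M\|_F^2}N. \tag{B.2}$$

If $T$ is sufficient, then $\xi=0$. Let $J^\circ$ be the right side of (B.1) with $G$ in place of $Y$. Since $\Pi_kM_k=0$,

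$$J(V)-J(T)=J^\circ+\xi+\ln\det(Y'\Pi Y/N)-\ln\det(G'\Pi G/N). \tag{B.3}$$

*The null term.* Add the columns of $G$ one at a time. Then $J^\circ$ is the sum, over $i=|T|+1,\dots,|V|$, of the terms

$$\ln(r/N)-K^{-1}\sum_k\ln(r_k/n),$$

where $r$ and $r_k$ are the pooled and within-class residual sums of squares of the new column. Given the preceding columns, the $r_k$ are independent $\chi^2_{n-i}$ variables, and $r-\sum_kr_k$ is an independent $\chi^2_{(K-1)i}$ variable. The terms are thus independent, and $\mathbb EJ^\circ=J_0(|V|)-J_0(|T|)$.

By the Dirichlet moment formula, the cumulant generating function of term $i$ has second derivative at $v$ equal to

$$\frac1K\psi'\Big(\frac{n-i}2-\frac vK\Big)-\psi'\Big(\frac{N-i}2-v\Big).$$

Since $1/z\le\psi'(z)\le1/z+1/z^2$ and $i\le n/2$, this is at most $Ci/n^2$ for $|v|\le n/4$. Summing over $i$ and applying Chernoff's bound gives, with probability at least $1-2e^{-x}$,

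$$|J^\circ-\mathbb EJ^\circ|\lesssim\eta^2. \tag{B.4}$$

*The determinant difference.* Let $G^{(k)}$ be $G$ with the rows outside class $k$ set to zero. Let the columns of $O$ be an orthonormal basis of the column space of $\Pi M$. Put

$$F=[G^{(1)}/\sqrt n,\dots,G^{(K)}/\sqrt n,O],\qquad H=F'\Pi F-I.$$

Let $A$ be the vertical stack of the matrices $\Gamma_k^{1/2}/\sqrt K$ and of $O'M/\sqrt N$. Let $A_0$ be the stack of $K$ copies of $I/\sqrt K$ and of a zero block. Then $A'A=A_0'A_0=I$ and

$$Y'\Pi Y/N=I+A'HA,\qquad G'\Pi G/N=I+A_0'HA_0 .$$

By (B.2), $\|A-A_0\|_F^2\le\xi$. Hence the fixed matrix $B=AA'-A_0A_0'$ satisfies $\|B\|_F\le2\sqrt\xi$.

Write $H=(F'F-I)-F'(I-\Pi)F$. Lemma 5 applies to the nonzero blocks of $F'F-I$ and of $(I-\Pi)F$. With probability at least $1-Ce^{-x}$, it gives $\|F'(I-\Pi)F\|_F\lesssim\eta^2$ and

$$\|H\|\le\tfrac12,\qquad\|H\|\,\|H\|_F\lesssim\eta^2,\qquad|\langle H,B\rangle|\lesssim\eta\sqrt\xi .$$

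On symmetric matrices with $\|X\|\le1/2$, the gradient of $\ln\det(I+X)-\operatorname{tr}X$ has Frobenius norm at most $2\|X\|_F$. Also $\|A'HA-A_0'HA_0\|_F\le2\|H\|\sqrt\xi$. The determinant difference in (B.3) is therefore bounded in absolute value by

$$|\langle H,B\rangle|+4\|H\|_F\|H\|\sqrt\xi\lesssim\eta\sqrt\xi .$$

Together with (B.4), this shows that

$$|Z-\xi|\lesssim\eta\sqrt\xi+\eta^2. \tag{B.5}$$

This proves the claim for sufficient $T$. In general it gives $Z\ge\xi/2-C\eta^2$.

*From $\xi$ to the Bayes error.* By Lemma 5, with probability at least $1-Ce^{-x}$, every affine function of $\mathbf x^T$ has, in each class, an empirical mean square at least half its true mean square. The rows of $\Pi M$ in class $k$ are the values of $m_k-\hat m$, where $\hat m$ is one affine function common to all classes. Thus (B.2) gives

$$\xi\ge\frac1K\sum_k\int\mathrm{KL}\{\mathcal N(m_k(\mathbf x),\Gamma_k),\mathcal N(\hat m(\mathbf x),I)\}f_k^T(\mathbf x)\,d\mathbf x .$$

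Replace the conditional law of the new variables by $\mathcal N(\hat m,I)$ in every class. The resulting model on $V$ has Bayes error $\mathcal R(T)$. Pinsker's inequality then gives $0\le\mathcal R(T)-\mathcal R(V)\le\sqrt{\xi/2}$. □

**Proof of Theorem 2.** The first bound is trivial if $\rho_{s_0}>c_0$. Otherwise the sufficient set $S$ is a candidate in (1).

Let $y\ge1$ satisfy $y^{3/2}/n\le c_0^2$. For a candidate $T$, put $u=\max(|T|,s_0)$ and $x=2u\ell_u+y$. Since $u\sqrt y\le u^{3/2}+y^{3/2}$,

$$\eta^2\lesssim\rho_{|T|}^2+\rho_{s_0}^2+y^{3/2}/n .$$

This is small enough for Lemma 6 if $c_0$ is small. Moreover $\sum_Te^{-x}\le Ce^{-y}$.

Apply the lemma to $T\subseteq S\cup T$ and to $S\subseteq S\cup T$, and subtract. Since $\mathcal R(S\cup T)=\mathcal R^\star$, with probability at least $1-Ce^{-y}$ all candidates satisfy

$$\mathrm{crit}(S)-\mathrm{crit}(T)\ge\{\mathcal R(T)-\mathcal R^\star\}^2+(\kappa-C_1)\rho_{|T|}^2-(\kappa+C_1)\rho_{s_0}^2-C_1y^{3/2}/n,$$

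where $C_1$ depends only on $K$. Take $\kappa=C_1+1$ and $T=\hat S$. Then

$$\{\mathcal R(\hat S)-\mathcal R^\star\}^2+\rho_{|\hat S|}^2\le C(\rho_{s_0}^2+y^{3/2}/n).$$

For larger $y$ this holds trivially, after enlarging $C$. Integrating over $y$ and using $\rho_{s_0}^2\ge1/n$ proves the first claim.

For the second claim, enlarge $S$ to a set of size $s$, which is still sufficient. The same argument applies to the candidates of size $s$, on which $\mathrm{crit}-J$ is constant. □

## Appendix C. Proof of the upper bounds in Theorem 1

Theorem 2 bounds $\mathrm{Sel}_m$ for $m\in\mathcal M_2$. For the other bounds we may assume $s\ell_s\le cn$.

Suppose that each $T$ with $|T|\le s$ is given a linear space of functions of $\mathbf x^T$, of dimension at most $D$. Consider the rules $\arg\max_kh_k$, where $h_1,\dots,h_K$ belong to one such space and ties go to the smallest index. For fixed $T$, their decision regions form a class of VC dimension at most $CD$.

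Apply the VC bound [21, Theorem 8.3.23], the bounded differences inequality and a union bound over $T$. The expected error of the empirical risk minimizer exceeds the best error among these rules by at most

$$C\sqrt{(D+s\ell_s)/n}. \tag{C.1}$$

Taking all quadratic polynomials bounds $\mathrm{Cla}_m$ for $m\in\mathcal M_2$.

Now let $m\in\mathcal M_1$. Compute $\hat\Sigma_1^T$ on half of the sample. On the other half, minimize the empirical risk using the spaces spanned by

$$1,\qquad x_j,\ x_j^2\quad(j\in T),\qquad(\mathbf x^T)'(\hat\Sigma_1^T)^{-1}\mathbf x^T .$$

Here $D\le2s+2$. The Bayes error of the selected set is at most the error of the selected rule. By (C.1), both bounds for $\mathcal M_1$ follow if the best rule for $T=S$ has expected excess error at most $C\sqrt{s/n}$. For the diagonal forms, the Bayes rule itself is available.

For proportional matrices, choose affine coordinates on $S$ in which $\hat\Sigma_1^S=I$ and $\mu_1=0$. The space then contains $|\mathbf x|^2$ and all affine functions. Write $\Sigma_k=L_k\Gamma$ with $L_1=1$, and let $\zeta=\|\Gamma-I\|$. By Lemma 5, $\mathbb E(1\wedge\zeta)\lesssim\sqrt{s/n}$. It suffices to find a rule with excess error at most $C\zeta$ when $\zeta$ is small.

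Let $\Pi$ project onto the orthogonal complement of the means, and let $d$ be its rank. Put $\gamma=\operatorname{tr}(\Pi\Gamma\Pi)/d$, or $\gamma=1$ if $d=0$. Replace $\Gamma$ by $\gamma(I-\Pi)+\Pi\Gamma\Pi$. The change has rank at most $2K$ and norm at most $C\zeta$, so by (A.1) it moves each class by at most $C\zeta$.

The modified model is linearly equivalent to the spherical model $\mathcal N(\mu_k,\gamma L_kI)$, and has the same Bayes error. The Bayes rule of the spherical model is among our rules, and depends only on $\mathbf x-\Pi\mathbf x$ and $|\Pi\mathbf x|^2$. In both models these two statistics are independent in each class, and the first has the same law.

If $d\ge1$, the second statistic is distributed as $L_k\gamma\chi_d^2$ in the spherical model. In the modified model it is distributed as $L_k(v'\Gamma v)\chi^2_d$, where $v$ is independent and uniform on the unit sphere of the range of $\Pi$. Since $\mathbb E(v'\Gamma v-\gamma)^2\lesssim\zeta^2/d$, (A.1) bounds the distance between these two laws by

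$$C\sqrt d\,\mathbb E|v'\Gamma v-\gamma|\lesssim\zeta .$$

The spherical Bayes rule therefore has excess error at most $C\zeta$. □

## Appendix D. Proof of the lower bounds and of Corollary 3

Give classes $2,\dots,K$ the same density $f_2$, and let $\mathrm{TV}_T=\mathrm{TV}(f_1^T,f_2^T)$. Then

$$\mathcal R(T)=1-(1+\mathrm{TV}_T)/K .$$

Under a prior, let $\bar f_1,\bar f_2$ be the posterior predictive densities. Every classifier has average error at least

$$1-\{1+\mathbb E\,\mathrm{TV}(\bar f_1,\bar f_2)\}/K .$$

Let $f_0=\mathcal N(0,I_Q)$, and let $P_0$ be the law of the sample when all classes have density $f_0$.

**Two priors.** In both, $S$ is uniform among the subsets of a size $s'$. We write $P_S$ for the law of the sample given $S$.

(a) Take $s'=s$, $f_1=\mathcal N(\tau s^{-1/2}\mathbf 1_S,I)$ and $f_2=f_0$. These laws belong to every $\Theta_m(s)$, and $\mathrm{KL}(P_S,P_0)=n\tau^2/2$.

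(b) For $s\ge2$, take $h=\lfloor s/2\rfloor$, $s'=2h$ and $a=\tau/\sqrt{s'}\le1/2$. Split $S$ into two halves and draw $O$ from the Haar measure on the orthogonal group $\mathrm O(h)$. Let $\Delta$ vanish outside $S\times S$, and set

$$\Delta_{SS}=a\begin{pmatrix}0&O\\O'&0\end{pmatrix},\qquad f_1=\mathcal N(0,I+\Delta),\qquad f_2=\mathcal N(0,I-\Delta).$$

The two variance matrices commute and have the same eigenvalues. These laws thus belong to $\Theta_m(s)$ for all six forms of $\mathcal M_2$.

Put $\omega=|T\cap S|/s'$. For both priors,

$$\mathrm{TV}_S\ge(1\wedge\tau)/100,\qquad\mathrm{TV}_T\le6\tau\sqrt\omega. \tag{D.1}$$

For (a), this follows from $\mathrm{TV}_T=2\Phi(\tau\sqrt\omega/2)-1$, where $\Phi$ is the normal distribution function. For (b), it follows from (A.1), because $\|\Delta\|=a$ and each row of $\Delta_{SS}$ has norm $a$.

**Lemma 7.** *Under prior (b), for any $N\ge2$ observations from specified classes, $\mathrm{KL}(P_S,P_0)\le N^2a^4$.*

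**Proof.** Take two independent draws $\Delta_1,\Delta_2$. For an observation from either class, the inner product in $L^2(f_0)$ of the two likelihood ratios is

$$\det(I-\Delta_1\Delta_2)^{-1/2}=\det(I-a^2O_1O_2')^{-1}.$$

Hence $\int(dP_S/dP_0)^2dP_0=\mathbb E\det(I-a^2O)^{-N}$.

By the Molien–Weyl formula, the coefficient of $z^j$ in $\mathbb E\det(I-zO)^{-N}$ is the dimension of the space of $\mathrm O(h)$-invariant homogeneous polynomials of degree $j$ in $N$ vectors of $\mathbb R^h$. By the first fundamental theorem for the orthogonal group [22], the invariants are generated by the $N(N+1)/2$ inner products of these vectors. Therefore

$$\mathbb E\det(I-a^2O)^{-N}\le(1-a^4)^{-N(N+1)/2}\le\exp(N^2a^4).$$

Jensen's inequality concludes. □

**Selection.** Suppose that $\mathrm{KL}(P_S,P_0)\le H$ for all $S$. Let $T$ be any selection, possibly randomized, of at most $s$ variables. Put $\lambda=\frac12\ln(Q/s)$, which is at least $\ell_s/4$ when $Q\ge3s$.

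If the sample is drawn from $P_0$ independently of $S$, then $|T\cap S|$ is hypergeometric given $T$. Comparison with sampling with replacement [11, Theorem 4] gives

$$\mathbb E_0e^{\lambda|T\cap S|}\le(1+se^\lambda/Q)^{s'}\le\exp(s\sqrt{s/Q}).$$

The variational formula for KL yields $\lambda\,\mathbb E|T\cap S|\le H+s\sqrt{s/Q}$ under the prior. Thus

$$\mathbb E\omega\le8\Big(\frac H{s\ell_s}+\sqrt{\frac sQ}\Big). \tag{D.2}$$

Choose $\tau^2=c\{1\wedge(s\ell_s/n)\}$ in (a), and $\tau^2=c\{1\wedge(s^{3/2}\ell_s^{1/2}/n)\}$ in (b), where $H=N^2\tau^4/s'^2$ by Lemma 7. For $c$ small and $C_0$ large, (D.2) gives $6\sqrt{\mathbb E\omega}\le1/200$. By (D.1), the average regret is at least $\tau/(200K)$. This proves the lower bounds on $\mathrm{Sel}_m$. When $s=1$, prior (a) alone suffices, here and below.

**Classification under (a).** Keep the same $\tau\le1$. Let $T$ be drawn from the posterior law of $S$, so that (D.2) applies to it. The chi-square divergence of $\bar f_1$ from $\bar f_2=f_0$ is

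$$\mathbb E(e^{\tau^2\omega}\mid\text{sample})-1\le2\tau^2\,\mathbb E(\omega\mid\text{sample}).$$

Hence $\mathbb E\,\mathrm{TV}(\bar f_1,\bar f_2)\le\tau\sqrt{\mathbb E\omega}\le\tau/200$, and the average excess error is at least $\tau/(200K)$.

**Classification under (b).** Fix $S$. Changing the signs of the variables in one half of $S$ exchanges $f_1$ and $f_2$. The sample is thus equivalent to $N$ observations from $f_1$.

Let $H_j$ be the divergence in Lemma 7 for $j$ such observations. By the chain rule, $H_{j+1}-H_j$ is the expected divergence from $f_0$ of the predictive density after $j$ observations. These densities form a martingale, so by convexity the increments are nondecreasing. Consequently,

$$\mathbb E\,\mathrm{KL}(\bar f_1,f_0)\le H_{2N}/N\le4Na^4 .$$

The same holds for $\bar f_2$. By Pinsker's inequality,

$$\mathbb E\,\mathrm{TV}(\bar f_1,\bar f_2)\le3\sqrt N\,\tau^2/s'. \tag{D.3}$$

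With $\tau=(1\wedge s'/\sqrt N)/600$, the average excess error is at least $\tau/(200K)$. This completes the proof of Theorem 1. □

**Proof of Corollary 3.** Use the support of prior (b), with $\tau$ fixed by $\Phi(-\tau/\sqrt2)=\gamma$. The Bayes rule is the sign of $\mathbf x'\Delta\mathbf x$. In class 1, this variable is distributed as $a\{(1+a)\chi_h^2-(1-a)\tilde\chi_h^2\}$, with independent chi-squares. It converges in law to $\mathcal N(\tau^2,2\tau^2)$, so by symmetry $\mathcal R^\star\to\gamma$.

In case 1, Lemma 7 gives $H=o(s\ell_s)$. Then (D.2) gives $\mathbb E\omega\to0$, and (D.1) concludes. Case 2 follows from Theorem 2, and case 3 from (D.3). □

## Appendix E. Proof of Theorem 4

Let $X$ be a standard Gaussian vector. For a symmetric matrix $A$ and a vector $b$, put

$$q(A,b)=\tfrac12(X'AX-\operatorname{tr}A)+b'X,\qquad\text{so that}\quad\mathbb E\,q(A,b)^2=\tfrac12\|A\|_F^2+|b|^2 .$$

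Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$, completed by zeros, and let

$$\varsigma(A)^2=\sum_i\min\{\sigma_i(A),\sigma_4(A)\}^2 .$$

For $y\in\mathbb R^{\mathcal K}$ with coordinate average $\bar y$, let $\Psi(y)=\exp(\min_ky_k-\bar y)$. This function is Lipschitz and takes values in $(0,1]$.

### E.1. A comparison inequality for quadratic forms

**Lemma 8.** *Let $Y=q(A,b)+Z$, where $Z$ is an independent Gaussian variable of variance $\sigma^2>0$. If $p$ is a polynomial of degree at most two and $g\ge0$ is integrable, then*

$$\mathbb E\{g(Y)|p(X)|\}\lesssim\frac{\|p(X)\|_2}{\varsigma(A)+\sigma}\int g .$$

**Proof.** Normalize $\|p(X)\|_2=1$ and put $P=(1+p^2)/2\ge|p|$. By Gaussian hypercontractivity, $\|P(X)\|_2\lesssim1$.

Let $\mathsf T$ be the Ornstein–Uhlenbeck operator which multiplies the Hermite polynomials of degree $j$ by $2^{-j/2}$. It is self-adjoint, and $\|\mathsf T^{-1}P\|_2\le4\|P\|_2$. With $q=q(A,b)$, this gives

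$$|\mathbb E\,P(X)e^{ivq}|\lesssim\|\mathsf Te^{ivq}\|_2 .$$

The square of this norm is the covariance-type product $\mathbb E\,e^{ivq}\,\overline{e^{ivq}}$, with the two factors evaluated at Gaussian vectors of correlation $1/2$. Write these vectors as $(\sqrt3X_1\pm X_2)/2$, with $X_1,X_2$ independent and standard. Then

$$\|\mathsf Te^{ivq}\|_2^2=\mathbb E\exp\Big\{ivX_2'\Big(\tfrac{\sqrt3}2AX_1+b\Big)\Big\}\le\prod_j\Big(1+\tfrac34v^2\sigma_j^2\Big)^{-1/2}\le\Big(1+\tfrac3{16}v^2\varsigma^2\Big)^{-2}.$$

For $\varsigma>0$, the last step uses the concavity of the logarithm: the weights $4\min(\sigma_j,\sigma_4)^2/\varsigma^2$ are at most one and sum to four.

The measure $\mathbb E\{P(X)\mathbf 1_{Y\in\cdot}\}$ thus has Fourier transform bounded by $C(1+3v^2\varsigma^2/16)^{-1}e^{-v^2\sigma^2/2}$. By inversion, its density is at most $C/(\varsigma+\sigma)$. □

**Lemma 9.** *Let $\varepsilon>0$, $\beta\ge1$, and let $\Pi$ be an orthogonal projector. For $k\in\mathcal K$, let $A_k$ and $D_k=\Pi D_k\Pi$ be symmetric, $b_k\in\ker\Pi$ and $c_k\in\mathbb R$. Put*

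$$F_k^t=q(A_k+tD_k,b_k)+c_k,\qquad D_{kl}=D_k-D_l,\qquad A_{kl}^t=A_k-A_l+tD_{kl}.$$

*Assume that, for all $k\ne l$ and $t\in[0,1]$,*

$$\|D_{kl}\|\le\varepsilon,\qquad\|A_{kl}^t\|_F\le\beta,\qquad\|A_{kl}^t\Pi\|\le\sigma_4(A_{kl}^t)+\varepsilon,$$

$$\big|\,\|\Pi A_{kl}^1\Pi\|_F-\|\Pi A_{kl}^0\Pi\|_F\big|\le\varepsilon .$$

*Then $|\mathbb E\Psi(F^1)-\mathbb E\Psi(F^0)|\lesssim\varepsilon\beta$.*

The perturbation is required to be small only in operator norm. Its Frobenius norm may be of order $\beta$.

**Proof.** We may assume $\varepsilon\le1$. Let $Z$ be a centred Gaussian vector with covariances $\langle D_k,D_l\rangle/2$, and $\tilde Z$ a standard Gaussian vector, with $X,Z,\tilde Z$ independent. Set

$$Y^t=F^t+\sqrt{t(1-t)}\,Z+\varepsilon\tilde Z .$$

At $t=0$ and $t=1$, the added noise changes $\mathbb E\Psi$ by at most $C\varepsilon$.

Define $\Psi_\lambda$ by replacing $\min_ky_k$ in $\Psi$ with $-\lambda^{-1}\ln\sum_ke^{-\lambda y_k}$. Then $\Psi_\lambda\to\Psi$ uniformly as $\lambda\to\infty$. The Hessian of $\Psi_\lambda$ has zero row sums, and differentiation gives

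$$|\partial_{kl}\Psi_\lambda(y)|\le1+\lambda e^{-\lambda|y_k-y_l|}\qquad(k\ne l). \tag{E.1}$$

Gaussian integration by parts and $D_kb_l=0$ give

$$\frac d{dt}\mathbb E\Psi_\lambda(Y^t)=\frac12\sum_{k,l}\mathbb E\Big[\partial_{kl}\Psi_\lambda(Y^t)\big\{X'(A_l+tD_l)D_kX+(\tfrac12-t)\langle D_k,D_l\rangle\big\}\Big].$$

Since the row sums vanish, this equals

$$-\frac12\sum_{k<l}\mathbb E\{\partial_{kl}\Psi_\lambda(Y^t)\,p_{kl}(X)\},\qquad p_{kl}(X)=X'A_{kl}^tD_{kl}X+(\tfrac12-t)\|D_{kl}\|_F^2. \tag{E.2}$$

Fix a pair and drop its indices. The added noise in $Y_k^t-Y_l^t$ has variance $\sigma^2=t(1-t)\|D\|_F^2/2+2\varepsilon^2$. Put $w=\varsigma(A^t)+\sigma$, so that $\varepsilon\le w\lesssim\beta$.

We have $\sigma_i(A^t\Pi)\le\min\{\sigma_i(A^t),\sigma_4(A^t)+\varepsilon\}$. Thus $\|A^t\Pi\|_F\le\varsigma(A^t)+2\varepsilon\lesssim w$, and

$$\operatorname{Var}p(X)\le2\|A^t\Pi D\|_F^2\lesssim\varepsilon^2w^2 .$$

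Put $\alpha_t=\|\Pi A^t\Pi\|_F$. Direct expansion gives

$$\mathbb Ep(X)=\tfrac12(\alpha_1^2-\alpha_0^2),\qquad(1-t)\alpha_0^2+t\alpha_1^2=\alpha_t^2+t(1-t)\|D\|_F^2\lesssim w^2 .$$

As $|\alpha_1-\alpha_0|\le\varepsilon$, both $\alpha_0$ and $\alpha_1$ are at most $Cw$, and $|\mathbb Ep(X)|\lesssim\varepsilon w$. Hence $\|p(X)\|_2\lesssim\varepsilon w$.

By (E.1) and Lemma 8, each term of (E.2) is at most $C\varepsilon w(1+1/w)\lesssim\varepsilon\beta$ in absolute value, uniformly in $\lambda$ and $t$. Integrate over $t$ and let $\lambda\to\infty$. □

### E.2. Stability of the Bayes error

**Proposition 10.** *If $\mathrm{disc}(\theta)\le\eta$ and $\mathrm{disc}(\tilde\theta)\le\eta$, the Bayes errors of $\theta$ and $\tilde\theta$ differ by at most $C\eta$.*

**Proof.** We may assume that $\eta$ is small. By inclusion–exclusion, the Bayes error equals

$$K^{-1}\sum_{|\mathcal K|\ge2}(-1)^{|\mathcal K|}M_{\mathcal K},\qquad M_{\mathcal K}=\int\min_{k\in\mathcal K}f_k .$$

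Fix $\mathcal K$ and use the coordinates of Step 2.

*Representation.* Let $\bar\Lambda$ be the average of the $\Lambda_k$ over $\mathcal K$, and define $\bar\mu$ so that $\bar\Lambda\bar\mu$ is the average of the $\Lambda_k\mu_k$. The normalized geometric mean of the $f_k$ is $g=\mathcal N(\bar\mu,\bar\Lambda^{-1})$. Under $g$, the vector $X=\bar\Lambda^{1/2}(\mathbf x-\bar\mu)$ is standard, and $\ln(f_k/g)=q(A_k,b_k)-\nu_k$, where

$$A_k=I-\bar\Lambda^{-1/2}\Lambda_k\bar\Lambda^{-1/2},\qquad b_k=\bar\Lambda^{-1/2}\Lambda_k(\mu_k-\bar\mu),$$

$$\nu_k=\mathrm{KL}(g,f_k)=\tfrac12\operatorname{tr}\varphi(I-A_k)+\tfrac12\delta_k^2,\qquad\delta_k=|\Lambda_k^{1/2}(\mu_k-\bar\mu)| .$$

Let $\bar\nu$ be the average of the $\nu_k$. Since $\sum_kA_k=0$ and $\sum_kb_k=0$,

$$M_{\mathcal K}=e^{-\bar\nu}\,\mathbb E\Psi\big\{(q(A_k,b_k)-\nu_k)_k\big\}. \tag{E.3}$$

Mark the quantities of $\tilde\theta$ by a tilde, and those of the pilot by a superscript $0$. Put $\beta^2=1+\bar\nu+\tilde{\bar\nu}$. The eigenvalues of $I-A_k$ lie in $(0,K]$, so $\|A_k\|_F+\delta_k\lesssim\beta$. The same holds for $\tilde\theta$.

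*Consequences of (2).* We have $\|\bar\Lambda-I\|\lesssim\eta$ and $|\Lambda_k\mu_k-\Lambda_k^0\mu_k^0|\lesssim\eta(1+\delta_k^0)$. Hence $|\bar\mu|$, $|b_k-b_k^0|$ and $|\delta_k-\delta_k^0|$ are at most $C\eta(1+\max_l\delta_l^0)$. For small $\eta$ this implies $\max_l\delta_l^0\lesssim\beta$. Both models therefore satisfy

$$\|A_k-A_k^0\|\lesssim\eta,\qquad|b_k-b_k^0|+|\delta_k-\delta_k^0|\lesssim\eta\beta. \tag{E.4}$$

By Weyl's inequality, $A_k^0=I-\Lambda_k^0$ has at most $C\|A_k\|_F^2$ eigenvalues outside $[-1/4,1/4]$. Thus $\dim\ker\Pi\lesssim\beta^2$. Put $D_k=\Pi(\tilde A_k-A_k)\Pi$. The matrix $\tilde A_k-A_k-D_k$ has rank at most $C\beta^2$ and norm at most $C\eta$, so

$$\|\tilde A_k-A_k-D_k\|_F\lesssim\eta\beta. \tag{E.5}$$

Next, $U_{kl}=P_kC_k\,\Pi(\Lambda_k-\Lambda_l)\Pi\,C_lP_l$, with $\|P_kC_k-I\|\lesssim\eta$ on the range of $\Pi$. Also $\Lambda_k-\Lambda_l=\bar\Lambda^{1/2}(A_l-A_k)\bar\Lambda^{1/2}$. It follows that $u_{kl}^{\mathcal K}(\theta)$ is within $C\eta\beta$ of $\|\Pi(A_k-A_l)\Pi\|_F$, and likewise for $\tilde\theta$. The last condition in (2) gives

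$$\big|\,\|\Pi(A_k-A_l)\Pi\|_F-\|\Pi(\tilde A_k-\tilde A_l)\Pi\|_F\big|\lesssim\eta\beta. \tag{E.6}$$

*The constants $\nu_k$.* For vectors which sum to zero, each squared norm is a fixed linear combination of the squared mutual distances. Apply this to the matrices $\Pi A_k\Pi$. Then (E.5), (E.6) and Pythagoras' identity give

$$\big|\,\|A_k\|_F^2-\|\tilde A_k\|_F^2\big|\lesssim\eta\beta^2 .$$

Write $\varphi(\lambda)=(\lambda-1)^2/2+r(\lambda)$, so that $\lambda r'(\lambda)=-(\lambda-1)^2$. By (2) and the Courant–Fischer theorem, the ordered eigenvalues of $I-A_k$ and $I-\tilde A_k$ satisfy $|\ln\lambda_i-\ln\tilde\lambda_i|\le4\eta$. Therefore

$$\sum_i|r(\lambda_i)-r(\tilde\lambda_i)|\le4\eta(\|A_k\|_F^2+\|\tilde A_k\|_F^2)\lesssim\eta\beta^2 .$$

With (E.4), we obtain $|\nu_k-\tilde\nu_k|\lesssim\eta\beta^2$. For small $\eta$, this implies $\beta^2\lesssim1+\nu_*$, where $\nu_*=\min(\bar\nu,\tilde{\bar\nu})$.

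*The expectations.* In the two expectations (E.3), replace $b_k$ and $\tilde b_k$ by $b_k^0$, replace $\tilde\nu_k$ by $\nu_k$, and replace $\tilde A_k$ by $A_k+D_k$. As $\Psi$ is Lipschitz, this costs at most $C\eta\beta^2$.

Lemma 9 now applies with parameters $C\eta\beta$ and $C\beta$. Indeed, $b_k^0\in\ker\Pi$, its first two conditions follow from the bounds above, and its last condition is (E.6). For its third condition, the pilot matrix $E=\Lambda_l^0-\Lambda_k^0$ satisfies $\|E\Pi\|\le\sigma_4(E)$ by Step 2, and all the interpolating matrices are within $C\eta$ of $E$ in operator norm.

The two expectations thus differ by at most $C\eta\beta^2$. Finally,

$$|M_{\mathcal K}-\tilde M_{\mathcal K}|\lesssim\eta\beta^2e^{-\nu_*}\lesssim\eta(1+\nu_*)e^{-\nu_*}\lesssim\eta .\qquad\square$$

### E.3. End of the proof

Fix $T$ of size $s$, with true parameter $\theta$. Let $x\ge s$ and $\eta^2=(s\sqrt x+x)/n$. We claim that

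$$P\{|\hat{\mathcal R}(T)-\mathcal R(T)|>C\eta\}\le Ce^{-x}. \tag{E.7}$$

We may assume that $\eta$ is small. By Lemma 5, with probability at least $1-Ce^{-x}$, $\theta$ satisfies the first two conditions in (2) with $C\eta$ in place of $\eta$. Condition on such a pilot. The matrices $P_k$ and $C_k$ then have bounded norms.

The residual variances of Step 3 are normalized Wishart matrices with means $C_k$ and at least $n/4$ degrees of freedom. They are independent across classes and parts. Write $\hat U_{kl}^{(j)}=U_{kl}+E_j$. Apply Lemma 5, conditioning also on $E_1$ for the last term. With probability at least $1-Ce^{-x}$,

$$|\langle U_{kl},E_j\rangle|\lesssim\eta\|U_{kl}\|_F,\qquad|\langle E_1,E_2\rangle|\lesssim\|E_1\|_F\sqrt{x/n}\lesssim\eta^2 .$$

Thus $|\hat u^2-u^2|\lesssim\eta u+\eta^2$, where $u=u_{kl}^{\mathcal K}(\theta)$ and $\hat u=\hat u_{kl}^{\mathcal K}$. This implies $|\hat u-u|\lesssim\eta$.

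A union bound over $(\mathcal K,k,l)$ gives $\mathrm{disc}(\theta)\lesssim\eta$, and hence $\mathrm{disc}(\hat\theta)\lesssim\eta$. Proposition 10 proves (E.7).

Take $x=s\ell_s+y$ in (E.7), sum over the subsets of size $s$, and integrate over $y\ge0$. This gives

$$\mathbb E\max_{|T|=s}|\hat{\mathcal R}(T)-\mathcal R(T)|\lesssim\rho_s .$$

Since $\mathcal R$ is nonincreasing under inclusion, the regret of $\tilde S$ is at most twice this maximum. □
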